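\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}[Theorem]{Fact}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{\bf The minimum number of measurements for strong exact recovery of prescribed low-rank matrices}
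\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} We study how many linear measurements, designed for a given list of $N$ matrices, are needed to make every matrix in the list a strong solution of nuclear norm minimization. For matrices of size $n_1\times n_2$ ($n_1\le n_2$) and rank $r$ with independent uniformly random singular vectors, the answer is of order $r^2+\min\{Nr/n_1,\,rn_2\}$ with high probability. If $3\le r\le n_1/2$, the minimum $\frac12r(r+1)$ known for one matrix suffices for $c\,rn_1$ such matrices at once. For an arbitrary list of matrices of rank at most $r$ whose column and row spaces have Bessel bound $B$, we show that $O(r^2B)$ measurements suffice, independently of $N$, $n_1$ and $n_2$. This last result uses the solution of the Kadison--Singer problem and in turn implies it.}
\end{quote}

\section{Introduction}
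A minimizer is called \emph{strong} when the cost grows at least quadratically around it, and \emph{sharp} when the growth is linear. The difference matters for the \emph{nuclear norm minimization problem}
\begin{equation}\label{NNM}
\min_{X\in\R^{n_1\times n_2}}\quad\|X\|_*\quad\mbox{subject to}\quad\Phi X=\Phi X_0,
\end{equation}
where $n_1\le n_2$, the operator $\Phi:\R^{n_1\times n_2}\to\R^m$ is linear, and $X_0$ has rank $r$. About $3r(n_1+n_2-r)$ Gaussian measurements recover a given $X_0$ \cite{CRPW12}, and a constant multiple of this number recovers all matrices of rank $r$ \cite{CP11}. These results produce sharp minima. A sharp minimum forces $\Phi$ to be injective on the tangent space of the rank-$r$ manifold \cite[Theorem~4.6]{FNT21}, so it cannot occur with fewer measurements than the number of degrees of freedom, $r(n_1+n_2-r)$. Work on the minimal number of measurements for injectivity \cite{ENP12,X18} concerns the same scale.

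Unique solutions of \eqref{NNM} need not be sharp; see \cite{FNP24,FNT21,HP23,YX18}. Fadili, Nghia and Phan \cite{FNP23} characterized the strong ones and asked what effect they have on exact recovery. They proved that a single matrix of rank $r$ is a strong solution for a suitable operator with only $\frac12r(r+1)$ measurements, and that fewer never suffice \cite[Corollary~5.8]{FNP23}. Their operator is built from the singular vectors of that matrix. It was therefore unclear whether recovery below the degrees of freedom goes substantially beyond this construction.

We address three questions. 1. How many unrelated matrices can one operator recover below the degrees of freedom? 2. Which families of matrices can be recovered from a number of measurements that is independent of the dimensions? 3. Can such recovery be uniformly stable?

Given a family $\X=(X_1,\dots,X_N)$, let $m(\X)$ be the least $m$ for which some $\Phi$ makes every $X_i$ a strong solution of \eqref{NNM} with $X_0=X_i$. The operator may depend on $\X$, while the decoder is always \eqref{NNM}. The arguments of \cite{CP11,FNP23} give $m(\X)=O(\min\{r^2+N,\,rn_2\})$, and we know of no better earlier bound.

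{\bf Our contribution.} In Section~4 we answer the first question up to absolute constants. If the $X_i$ have rank $r$ and independent uniformly random singular vectors, then with probability tending to one as $n_1\to\infty$, uniformly in the other parameters,
\begin{equation}\label{Law}
m(\X)\ \asymp\ r^2+\min\Big\{\frac{Nr}{n_1},\ rn_2\Big\};
\end{equation}
see Theorem~\ref{ThmRand}. This formula joins the bound of \cite{FNP23} at $N=1$ to the Gaussian bound at $N=n_1n_2$. Between these values, strong minima save a factor of order $\min\{n_2/r,\,n_1n_2/N\}$ over sharp minima. When $3\le r\le n_1/2$ and $N\le c\,rn_1$ we obtain the exact value $m(\X)=\frac12r(r+1)$. In rank one, five measurements recover $c\,n_1$ random matrices.

Section~5 treats arbitrary families of rank at most $r$. Let $B$ bound the norm of the sum of the orthogonal projections onto the column spaces of the $X_i$, and likewise for the row spaces. Theorem~\ref{ThmDet} gives
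\begin{equation}\label{Free}
m(\X)\le\tfrac12r(r+1)+C\,rB\min\{r,B\},
\end{equation}
with no dependence on $N$, $n_1$ or $n_2$. In the worst case this has the optimal order for each fixed $r$, and it is asymptotically exact as $r\to\infty$ for each fixed $B$. The last term may also be replaced by $CB\log^9(4rN)$. At the price of a factor $r^2+\log N$ in \eqref{Free}, recovery is stable under noise with an absolute constant (Theorem~\ref{ThmStab}).

Both bounds rest on the construction in Section~3. A space of dual certificates expresses the difference between the Gram matrices of the left and right singular vectors as a sum of commutators with diagonal matrices. We prove a converse: for a nearly orthogonal family, $d$ small commutators yield an explicit space of nondegenerate certificates of dimension at most $d+2$. The commutators are obtained by repeated paving. The connection between paving and commutators with a diagonal factor is due to Johnson, Ozawa and Schechtman \cite{JOS13}. For arbitrary families our pavings come from the theorem of Marcus, Spielman and Srivastava \cite{MSS15}. A tool of this strength is necessary: any bound on $m(\X)$ in terms of $r$ and $B$ alone implies Anderson's paving form \cite{A79} of the Kadison--Singer conjecture (Proposition~\ref{PropKS}).

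\section{Preliminaries}
All matrices are real. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\Sym^r$ for the symmetric $r\times r$ matrices. The letters $c,C$ denote positive absolute constants that may change from line to line.

The matrix $X_0$ is a \emph{strong solution} of \eqref{NNM} if there is $\alpha>0$ such that $\|X\|_*-\|X_0\|_*\ge\alpha\|X-X_0\|_F^2$ for all feasible $X$ near $X_0$. By convexity it is then the unique solution.

Throughout, $\X=(X_1,\dots,X_N)$ consists of nonzero matrices with ranks $r_i\le r$ and compact singular value decompositions $X_i=U_i\Sigma_iV_i^T$. The subfamily indexed by a set $S$ is $\X_S$. A matrix $Y$ belongs to $\partial\|X_i\|_*$ exactly when $\|Y\|\le1$ and
\begin{equation}\label{Cert}
YV_i=U_i,\qquad Y^TU_i=V_i,
\end{equation}
and $X_i$ solves its problem \eqref{NNM} exactly when $\Ran\Phi^*$ contains such a matrix. We call $Y$ a \emph{nondegenerate certificate} of $X_i$ if \eqref{Cert} holds and $\|Y-U_iV_i^T\|<1$.

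\begin{Fact}[{\cite[Corollary~5.7]{FNP23}}]\label{FactFNP}
If $\Ran\Phi^*$ contains a nondegenerate certificate of $X_i$ and
\begin{equation}\label{SRI}
\Ker\Phi\cap U_i\Sym^{r_i}V_i^T=\{0\},
\end{equation}
then $X_i$ is a strong solution of \eqref{NNM} with $X_0=X_i$.
\end{Fact}

\begin{Definition}[Certificate dimension and Bessel bound]
The \emph{certificate dimension} $\kappa(\X)$ is the least dimension of a linear space that contains a nondegenerate certificate of each $X_i$. The \emph{Bessel bound} of $\X$ is
\[
B=\max\Big\{\Big\|\sum_iU_iU_i^T\Big\|,\ \Big\|\sum_iV_iV_i^T\Big\|\Big\}\in[1,N].
\]
\end{Definition}

A family with one member has certificate dimension $1$. The next lemma reduces our task to bounding $\kappa$ on subfamilies.

\begin{Lemma}[From certificates to measurements]\label{LemMerge}
Let $S_1,\dots,S_K$ partition $\{1,\dots,N\}$, and put $k=\sum_\alpha\kappa(\X_{S_\alpha})$.

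{\rm(i)} We have $m(\X)\le k+\frac12r(r+1)-1$.

{\rm(ii)} Suppose that, for every $\alpha$ and every $i$, the columns of $(U_j)_{j\in S_\alpha\cup\{i\}}$ are linearly independent, and so are those of $(V_j)_{j\in S_\alpha\cup\{i\}}$. Then $m(\X)\le\max\{k,\frac12r(r+1)\}$.
\end{Lemma}
\begin{proof}
For a tuple $A=(A_1,\dots,A_m)$ let $\Phi_AX=(\la A_a,X\ra)_{a\le m}$. List bases of the $K$ certificate spaces as $A_1,\dots,A_k$, and let $J_\alpha$ be the set of positions belonging to $S_\alpha$.

(i) A certificate of $X_i$ is not orthogonal to $X_i$. So the common kernel of these $k$ measurements meets each $U_i\Sym^{r_i}V_i^T$ in dimension at most $\frac12r(r+1)-1$. That many further generic measurements give \eqref{SRI} for all $i$, and Fact~\ref{FactFNP} applies.

(ii) Pad the list with zero matrices to length $m=\max\{k,\frac12r(r+1)\}$. For $i\in S_\alpha$ fix $y_i\in\R^m$, supported on $J_\alpha$, such that $Y_i(A)=\sum_ay_{ia}A_a$ is a nondegenerate certificate of $X_i$. Let $\mathcal A$ be the affine space of all tuples $A'$ for which every $Y_i(A')$ satisfies \eqref{Cert}. Nondegeneracy persists near $A$ in $\mathcal A$. For each $i$, condition \eqref{SRI} fails on an algebraic subset of $\mathcal A$. It suffices to show that each of these subsets is proper, since their union is then nowhere dense.

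Fix $i$, and let $T_a$ be the symmetric part of $U_i^TA_aV_i$. Then $\sum_ay_{ia}T_a=\Id$, and \eqref{SRI} says that the $T_a$ span $\Sym^{r_i}$. Since $y_i\ne0$ and $m\ge\dim\Sym^{r_i}$, there is a spanning tuple $(T'_a)$ in $\Sym^{r_i}$ with $\sum_ay_{ia}T'_a=\Id$. By independence there are matrices $P_\alpha,Q_\alpha$ with
\[
U_i^TP_\alpha=V_i^TQ_\alpha=\Id,\qquad U_j^TP_\alpha=V_j^TQ_\alpha=0\quad(j\in S_\alpha\setminus\{i\}).
\]
Add $P_\alpha(T'_a-T_a)Q_\alpha^T$ to $A_a$ for $a\in J_\alpha$, and put $U_iT'_aV_i^T$ in the padded positions. This leaves $Y_i(A)$ unchanged, preserves \eqref{Cert} for every $j\neq i$, and replaces $T_a$ by $T'_a$. The new tuple lies in $\mathcal A$ and satisfies \eqref{SRI} for the index $i$.
\end{proof}

In Section~5 we use the following result. The rank-one case is due to Marcus, Spielman and Srivastava \cite{MSS15}, and the extension to arbitrary rank to Cohen and to Br\"and\'en \cite{B18}; see also \cite{XXZ23}.

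\begin{Fact}[Partition theorem]\label{FactMSS}
Let $A_1,\dots,A_N$ be positive semidefinite, with $\|\sum_iA_i\|\le b$ and $\Tr A_i\le\tau$. For every integer $k\ge1$ there is a partition of the indices into at most $k$ classes $S$, each satisfying
\[
\Big\|\sum_{i\in S}A_i\Big\|\le\big(\sqrt{b/k}+\sqrt\tau\big)^2\le2b/k+2\tau.
\]
\end{Fact}

\section{Dual certificates and commutators}
Put $U=(U_1\ \cdots\ U_N)$, $V=(V_1\ \cdots\ V_N)$, $G_U=U^TU$ and $G_V=V^TV$. The Gram matrices have blocks indexed by $1,\dots,N$. We write $\Pi_i$ for the coordinate projection onto block $i$, and $M_S$ for the principal block submatrix of $M$ indexed by $S$. To handle both sides together, set
\[
W_i=\Diag(U_i,V_i),\qquad W=(W_1\ \cdots\ W_N),\qquad H=W^TW-\Id.
\]
The diagonal blocks of $H$ vanish, and $\|H_S\|=\max\{\|(G_U-\Id)_S\|,\|(G_V-\Id)_S\|\}$.

\subsection{Construction of nondegenerate certificates}
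Suppose that $Y_i=\sum_{a=1}^mz_{ia}A_a$ satisfies \eqref{Cert} for each $i$. Then $U_i^TU_j-V_i^TV_j=U_i^T(Y_j-Y_i)V_j$, that is,
\begin{equation}\label{Nec}
G_U-G_V=\sum_{a=1}^m(M_aD_a-D_aM_a),\qquad M_a=U^TA_aV,\quad D_a=\sum_iz_{ia}\Pi_i.
\end{equation}
The main result of this section reverses this implication.

\begin{Theorem}[Certificates from commutators]\label{ThmCert}
Suppose that $\|H\|\le\frac12$. Let $0<\gamma\le1$, let $z_1,\dots,z_N\in\R^d$ have mutual distances in $[\gamma,1]$, and put $D_a=\sum_iz_{ia}\Pi_i$. Suppose that there are skew-symmetric matrices $R_1,\dots,R_d$ with
\begin{equation}\label{Comm}
G_U-G_V=\sum_{a=1}^d(R_aD_a-D_aR_a)\qquad\mbox{and}\qquad\sum_{a=1}^d\|R_a\|^2\le\frac1{64}.
\end{equation}
Then some space of dimension at most $d+2$ contains, for each $i$, a matrix $Y_i$ satisfying \eqref{Cert} and $\|Y_i-U_iV_i^T\|\le1-\gamma^2/32$. In particular, $\kappa(\X)\le d+2$.
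\end{Theorem}
\begin{proof}
For $\zeta\in\R^d$ define
\[
F(\zeta)=\sum_aR_a(D_a-\zeta_a\Id),\qquad\Lambda(\zeta)=\frac18\sum_a(D_a-\zeta_a\Id)^2.
\]
By \eqref{Comm} and skew-symmetry, $F(\zeta)+F(\zeta)^T=G_U-G_V$. We may therefore set
\begin{equation}\label{M}
M(\zeta)=G_U-F(\zeta)-\Lambda(\zeta)=G_V+F(\zeta)^T-\Lambda(\zeta),\qquad Y(\zeta)=UG_U^{-1}M(\zeta)G_V^{-1}V^T.
\end{equation}
The matrix $Y(\zeta)$ is a combination of $d+2$ fixed matrices with coefficients $1,\zeta_1,\dots,\zeta_d,|\zeta|^2$.

Fix $i$, put $Y_i=Y(z_i)$, and evaluate $F,\Lambda,M$ at $z_i$. Since $F\Pi_i=\Lambda\Pi_i=0$, the two expressions for $M$ give $M\Pi_i=G_U\Pi_i$ and $M^T\Pi_i=G_V\Pi_i$. Hence $Y_i$ satisfies \eqref{Cert}.

Take coefficient vectors $x,y$, and put $w=x-y$ and $\rho^2=\sum_j|z_j-z_i|^2|\Pi_jy|^2$. Using $U^TY_iV=M$ and $\la y,(G_U-G_V)y\ra=2\la y,Fy\ra$, we obtain
\[
|Ux|^2+|Vy|^2-2\la Ux,Y_iVy\ra=\la w,G_Uw\ra+2\la w,(F+\Lambda)y\ra+2\la y,\Lambda y\ra.
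\]
Here $\la y,\Lambda y\ra=\rho^2/8$. The Cauchy--Schwarz inequality gives $|Fy|\le\rho/8$, and $|z_j-z_i|\le1$ gives $|\Lambda y|\le\rho/8$. As $G_U\succeq\frac12\Id$, it follows that
\begin{equation}\label{Q}
|Ux|^2+|Vy|^2-2\la Ux,Y_iVy\ra\ge\frac{|w|^2}2-\frac{|w|\rho}2+\frac{\rho^2}4\ge\frac{\rho^2}8\ge\frac{\gamma^2}8|y-\Pi_iy|^2.
\end{equation}

Let $\sigma>0$ be a singular value of $Y_i-U_iV_i^T$. Its unit singular vectors have the form $Ux$ and $Vy$ by \eqref{M}. They are orthogonal to the columns of $U_i$ and $V_i$, respectively, by \eqref{Cert}. Thus the left side of \eqref{Q} equals $2-2\sigma$, and
\[
1=\la Vy,V(y-\Pi_iy)\ra\le\sqrt2\,|y-\Pi_iy|.
\]
We conclude that $2-2\sigma\ge\gamma^2/16$.
\end{proof}

\subsection{Commutators from nested partitions}
We now solve \eqref{Comm}. The points $z_i$ are placed according to a hierarchy of pavings, in the spirit of \cite{JOS13}, and each scale is handled by the Fourier method of \cite{BDM83}.

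\begin{Lemma}[Nested partitions]\label{LemTree}
There is an absolute constant $c_1\in(0,\frac12]$ with the following property. Let $p\ge2$ and $d,L\ge1$ be integers. Let $\PP_0,\dots,\PP_L$ be partitions of $\{1,\dots,N\}$ such that $\PP_0$ has one cell, $\PP_L$ consists of singletons, and each cell of $\PP_{l-1}$ is a union of at most $p^d$ cells of $\PP_l$. If $h_l=\max_{S\in\PP_l}\|H_S\|$ satisfies
\begin{equation}\label{Tree}
d\sum_{l=0}^{L-1}(2p)^{l+1}h_l\le c_1,
\end{equation}
then the assumptions of Theorem~\ref{ThmCert} hold for some $\gamma>0$, with points at mutual distances at most $\frac12$. In particular, $\kappa(\X)\le d+2$.
\end{Lemma}
\begin{proof}
Clearly $\|H\|=h_0\le\frac12$. Label the children of each cell by distinct elements of $\{0,\dots,p-1\}^d$. Let $e_l(i)$ be the label of the cell of $\PP_l$ containing $i$, and put
\[
z_i=d^{-1/2}\sum_{l=1}^L(2p)^{-l}e_l(i).
\]
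These points have mutual distances at most $\frac12$. If $i,j$ lie in one cell of $\PP_{l-1}$ and $e_l(i),e_l(j)$ differ in coordinate $a$, then
\begin{equation}\label{Gap}
|z_{ia}-z_{ja}|\ge d^{-1/2}(2p)^{-l}\Big(1-\frac{p-1}{2p-1}\Big)\ge g_l:=\tfrac12d^{-1/2}(2p)^{-l}.
\end{equation}
In particular, the points are distinct.

Let $\Delta=G_U-G_V$. For $0\le a\le d$, let $\PP_{l,a}$ be the refinement of $\PP_{l-1}$ by the first $a$ coordinates of $e_l$. For $a\ge1$, let $\Delta^{l,a}$ be the block diagonal part of $\Delta$ with respect to $\PP_{l,a-1}$, minus its block diagonal part with respect to $\PP_{l,a}$. Then $\|\Delta^{l,a}\|\le4h_{l-1}$. Since $\Delta_{ii}=0$, telescoping gives $\Delta=\sum_{l,a}\Delta^{l,a}$. Moreover, \eqref{Gap} holds whenever $\Delta^{l,a}_{ij}\ne0$.

Define $R^{l,a}_{ij}=\Delta^{l,a}_{ij}/(z_{ja}-z_{ia})$ for those pairs, and $R^{l,a}_{ij}=0$ otherwise. This matrix is skew-symmetric, and $R^{l,a}D_a-D_aR^{l,a}=\Delta^{l,a}$. Fix a smooth function $\theta$ with $\theta(t)=1/t$ for $|t|\ge1$. As $\theta,\theta'\in L^2(\R)$, we have $\theta(t)=\int e^{\mathrm i\omega t}\mu(\omega)\,d\omega$ with $\mu\in L^1(\R)$. Comparing blocks shows that
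\[
R^{l,a}=\frac1{g_l}\int e^{-\mathrm i\omega D_a/g_l}\,\Delta^{l,a}\,e^{\mathrm i\omega D_a/g_l}\,\mu(\omega)\,d\omega,
\]
so $\|R^{l,a}\|\le8\|\mu\|_1\sqrt d\,(2p)^lh_{l-1}$. The matrices $R_a=\sum_lR^{l,a}$ satisfy the identity in \eqref{Comm}, and $(\sum_a\|R_a\|^2)^{1/2}\le8\|\mu\|_1c_1$ by \eqref{Tree}. It remains to choose $c_1$ small.
\end{proof}

\section{Minimum bounds for strong exact recovery of random families}
\begin{Theorem}[Optimal number of measurements]\label{ThmRand}
Let $1\le r\le n_1\le n_2$ and $N\ge1$. Let $X_i=U_i\Sigma_iV_i^T$, where $U_1,V_1,\dots,U_N,V_N$ are independent and uniformly distributed among matrices with $r$ orthonormal columns, and the $\Sigma_i$ are arbitrary positive diagonal matrices.

{\rm(i)} Almost surely, every operator that makes all the $X_i$ unique solutions has
\begin{equation}\label{Low}
m\ge\max\Big\{\frac{r(r+1)}2,\ \frac{Nr(n_1+n_2-r)}{N+n_1n_2}\Big\}\ge\frac14\Big(r^2+\min\Big\{\frac{Nr}{n_1},rn_2\Big\}\Big).
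\end{equation}

{\rm(ii)} With probability at least $1-C\exp(-n_1^{1/6}/4)$,
\[
m(\X)\le C\Big(r^2+\min\Big\{\frac{Nr}{n_1},rn_2\Big\}\Big).
\]

{\rm(iii)} If $r\le n_1/2$ and $N\le c\,rn_1$, then $m(\X)\le\max\{5,\frac12r(r+1)\}$ with the same probability. If also $r\ge3$, this means that $m(\X)=\frac12r(r+1)$.
\end{Theorem}
\begin{proof}
(i) The nuclear norm is linear on the cone $\mathcal F_i=\{U_iPV_i^T\mid P\succeq0\}$. If $\Phi$ annihilates a nonzero $Z\in U_i\Sym^rV_i^T$, then for small $t$ the feasible matrices $X_i\pm tZ$ have average norm $\|X_i\|_*$, so $X_i$ is not the unique solution. Hence $m\ge\frac12r(r+1)$, as in \cite{FNP23,FNP24}.

Next we count parameters. The map sending $(\Phi,b)$ to the minimizer of $\|X\|_*$ on $\{\Phi X=b\}$, where this minimizer is unique, is semialgebraic. Consequently the set $\mathcal R_m$ of $N$-tuples of rank-$r$ matrices that are unique solutions for a common operator with $m$ rows is semialgebraic, of dimension at most $mn_1n_2+mN$ \cite[Chapter~2]{BCR98}. If this number is less than $Nr(n_1+n_2-r)$, then $\mathcal R_m$ is a null subset of the manifold of all such tuples. Its preimage under the submersion $(U_i,V_i,P_i)_i\mapsto(U_iP_iV_i^T)_i$, with $P_i\succ0$, is then also null.

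Membership in this preimage does not depend on the $P_i$. Indeed, if $X,X'$ lie in the relative interior of $\mathcal F_i$, then $X'-tX\in\mathcal F_i$ for some $t>0$, and $\|X+Z\|_*\le\|X\|_*$ implies $\|X'+tZ\|_*\le\|X'\|_*$. By Fubini's theorem, $\X\notin\mathcal R_m$ almost surely. This proves the first inequality in \eqref{Low}. The second follows from $n_1+n_2-r\ge n_2$.

\smallskip
(ii) By \cite{CP11}, some operator with $Crn_2$ rows makes every matrix of rank at most $r$ a unique solution. A standard argument shows that these solutions are sharp. For nonzero $Z\in\Ker\Phi$, uniqueness at a best rank-$r$ approximation of $Z$ gives $\sum_{j\le r}\sigma_j(Z)<\sum_{j>r}\sigma_j(Z)$. By Mirsky's inequality and compactness, there is $\alpha>0$ with
\[
\|X_i+Z\|_*-\|X_i\|_*\ge\sum_{j>r}\sigma_j(Z)-\sum_{j\le r}\sigma_j(Z)\ge\alpha\|Z\|_F\qquad(Z\in\Ker\Phi).
\]
Thus $m(\X)\le Crn_2$. It remains to prove $m(\X)\le C(r^2+Nr/n_1)$.

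Let $c_2$ be a small absolute constant. Let $L\ge0$ be the largest integer with $4096^Lr\le c_2n_1$, or $L=0$ if there is none. Put $s=4096^L$, so that $s\ge c_2n_1/(4096r)$. Split the indices deterministically into $K=\lceil N/s\rceil$ classes of size at most $s$. Call a class \emph{good} if its certificate dimension is at most $5$. When $L=0$, every class is good.

Suppose that $L\ge1$. In a given class fix nested partitions as in Lemma~\ref{LemTree}, with $p=16$ and $d=3$, whose cells at level $l$ have at most $4096^{L-l}$ elements. Realize $U_i$ as $\Gamma_i(\Gamma_i^T\Gamma_i)^{-1/2}$, where the $\Gamma_i$ are independent standard Gaussian $n_1\times r$ matrices. For a cell $S$ at level $l<L$, the bound of \cite[Theorem~II.13]{DS01} shows that, except with probability $2\exp(-n_1^{1/6}/2)$, all singular values of $n_1^{-1/2}(\Gamma_i)_{i\in S}$ lie within
\[
\beta_l=\sqrt{c_2}\,64^{-l}+n_1^{-5/12}
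\]
of $1$. Since $n_1\ge4096/c_2$, we may assume $\beta_l\le\frac14$. The same bound then holds for each $n_1^{-1/2}\Gamma_i$ with $i\in S$, and therefore
\[
\|(G_U-\Id)_S\|\le\Big(\frac{1+\beta_l}{1-\beta_l}\Big)^2-1\le8\beta_l.
\]
As $n_2\ge n_1$, this estimate applies to $G_V$ as well.

The levels $l<L$ contain at most $n_1$ cells. Hence, except with probability $4n_1\exp(-n_1^{1/6}/2)$, we have $h_l\le8\beta_l$ for all $l<L$. Since $32^L=s^{5/12}\le(c_2n_1)^{5/12}$, this gives
\[
3\sum_{l<L}32^{l+1}h_l\le1536\sqrt{c_2}+48c_2^{5/12}\le c_1
\]
for a suitable $c_2$. The class is then good by Lemma~\ref{LemTree}.

The expected number of indices in classes that are not good is at most $4Kn_1^2\exp(-n_1^{1/6}/2)$. By Markov's inequality, there are fewer than $K$ such indices with the probability stated in (ii). On this event, split those classes into singletons. The certificate dimensions of the resulting classes add up to
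\begin{equation}\label{k}
k\le6K-1.
\end{equation}
Lemma~\ref{LemMerge}(i) completes the proof of (ii).

\smallskip
(iii) We have $(s+1)r\le n_1$, by assumption if $L=0$ and by the smallness of $c_2$ otherwise. So the independence condition in Lemma~\ref{LemMerge}(ii) holds almost surely. If $c$ is small enough, then $K\le\lceil r^2/24\rceil$. By \eqref{k}, we get $k\le5$ for $r\le4$ and $k\le r^2/2$ for $r\ge5$. Lemma~\ref{LemMerge}(ii) gives the upper bound, and (i) gives equality for $r\ge3$.
\end{proof}

\begin{Remark}[The range of the exact value]
The range of $N$ in (iii) is optimal up to the constant. If $r\le n_1/2$ and $m=\frac12r(r+1)$, then $r(n_1+n_2-r)-m\ge rn_2$, and \eqref{Low} forces $N\le\frac12(r+1)n_1$.
\end{Remark}

\section{Dimension-free bounds for strong exact recovery of arbitrary families}
\subsection{Exact recovery}
For a symmetric block matrix $H$, put $f(H)=\max_i\sum_j\|H_{ij}\|_F^2$. The matrix $H$ of a family with Bessel bound $B$ satisfies
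\begin{equation}\label{HB}
\|H\|\le B\qquad\mbox{and}\qquad f(H)\le\max_i\Tr(W_i^TWW^TW_i)\le2rB.
\end{equation}
We first derive a paving statement in which the sizes of the blocks play no role. Its first step is the classical paving of nonnegative matrices \cite{BHKW88}.

\begin{Lemma}[Block paving]\label{LemPave}
Let $h,f,\ve>0$. Let $H$ be a symmetric block matrix with zero diagonal blocks, $\|H\|\le h$ and $f(H)\le f$. Then the indices can be partitioned into at most $\lceil f/\ve^2\rceil\lceil4h/\ve\rceil$ classes $S$ with
\[
\|H_S\|\le2\ve\qquad\mbox{and}\qquad f(H_S)\le\ve^2.
\]
\end{Lemma}
\begin{proof}
Among all colorings of the indices with $k=\lceil f/\ve^2\rceil$ colors, take one that minimizes the sum of $\|H_{ij}\|_F^2$ over pairs of equal color. Recoloring one index cannot decrease this sum. Hence each color class $T$ satisfies $f(H_T)\le f/k\le\ve^2$.

Fix $T$, and let $A=\varphi(H_T)$ with $\varphi(t)=\max\{|t|-\ve,0\}$. Then $0\preceq A\preceq h\Id$ and $\pm H_T\preceq\ve\Id+A$. Since $\varphi(t)\le t^2/(4\ve)$, we also have $\Tr A_{ii}\le f(H_T)/(4\ve)\le\ve/4$. Apply Fact~\ref{FactMSS} to the matrices $A^{1/2}\Pi_iA^{1/2}$, $i\in T$, with $\lceil4h/\ve\rceil$ classes. Each class $S$ satisfies
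\[
\|A_S\|=\Big\|\sum_{i\in S}A^{1/2}\Pi_iA^{1/2}\Big\|\le\frac\ve2+\frac\ve2.
\]
Thus $\|H_S\|\le2\ve$, and $f(H_S)\le f(H_T)\le\ve^2$.
\end{proof}

\begin{Proposition}[Nearly orthogonal families]\label{PropNear}
Let $d\ge12$ be an integer and $\ve_d=c_1/(16d)$. If $\|H\|\le2\ve_d$ and $f(H)\le2^{d-12}\ve_d^2$, then the conclusion of Lemma~\ref{LemTree} holds. In particular, $\kappa(\X)\le d+2$.
\end{Proposition}
\begin{proof}
Obtain $\PP_l$ by applying Lemma~\ref{LemPave} with $\ve=8^{-l}\ve_d$ to each cell of $\PP_{l-1}$. The first step creates at most $2^{d-6}\cdot2^6=2^d$ cells. Each later step splits a cell into at most $2^6\cdot2^6\le2^d$ cells. After finitely many steps $H$ vanishes on every cell, because it has finitely many nonzero entries. We then bisect the cells until only singletons remain. Thus $h_l\le2\cdot8^{-l}\ve_d$ for all $l$, and
\[
d\sum_l4^{l+1}h_l\le16d\ve_d=c_1.
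\]
This is \eqref{Tree} with $p=2$.
\end{proof}

\begin{Theorem}[Dimension-free strong exact recovery]\label{ThmDet}
Every family $\X$ of $N$ matrices of rank at most $r$ with Bessel bound $B$ satisfies
\begin{align}
m(\X)&\le\tfrac12r(r+1)+C\,rB\min\{r,B\},\label{Det1}\\
m(\X)&\le\tfrac12r(r+1)+C\,B\log^9(4rN).\label{Det2}
\end{align}
\end{Theorem}
\begin{proof}
Apply Fact~\ref{FactMSS} to the matrices $W_iW_i^T$, whose traces are at most $2r$, with $k=\lceil B/r\rceil$. Each class has Bessel bound at most $b=\min\{B,6r\}$. By \eqref{HB} and Lemma~\ref{LemPave}, it splits into at most $Crb^2$ classes satisfying the assumptions of Proposition~\ref{PropNear} with $d=12$. Altogether we obtain
\begin{equation}\label{K}
K\le C\lceil B/r\rceil\,rb^2\le C\,rB\min\{r,B\}
\end{equation}
classes, each of certificate dimension at most $14$. Lemma~\ref{LemMerge}(i) gives \eqref{Det1}.

For \eqref{Det2}, put $\ell=\log(4rN)$. Assign the indices independently and uniformly to $\lceil B/\ell\rceil\le N$ classes. The projections $W_iW_i^T$ act on a common space of dimension at most $2rN$, and their sum over a class has mean at most $\ell\,\Id$. By the matrix Chernoff inequality \cite[Theorem~1.1]{T12}, some class has Bessel bound above $8\ell$ with probability at most $2rN^2(e/8)^{8\ell}<1$. In view of Lemma~\ref{LemMerge}(i), it now suffices to show that a subfamily with Bessel bound at most $8\ell$ has certificate dimension at most $C\ell^9$.

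Let $H$ be the matrix of such a subfamily. Put $d=13+\lceil\log_2r\rceil$ and $s=\lceil32\ell^2/\ve_d^2\rceil\le C\ell^4$. Take independent uniform vectors $\xi_i\in\{\pm s^{-1/2}\}^s$, and consider the lifted family with singular vectors $\xi_i\otimes U_i$ and $\xi_i\otimes V_i$. Its matrix is
\[
\widetilde H=(\la\xi_i,\xi_j\ra H_{ij})_{i,j}=\frac1s\sum_{t=1}^sE_tHE_t,\qquad E_t=\sum_i\sqrt s\,\xi_{it}\Pi_i.
\]
The matrices $E_tHE_t$ are independent, have mean zero, and have norm at most $8\ell$. The mean of their square is the block diagonal part of $H^2$, whose $i$th block is at most $W_i^TWW^TW_i\preceq8\ell\,\Id$. The matrix Bernstein inequality \cite[Theorem~1.4]{T12} yields
\[
\mathbb P\big(\|\widetilde H\|>\ve_d\big)\le4rN\exp\Big(-\frac{s\ve_d^2}{16\ell(1+\ve_d/3)}\Big)<1.
\]
Fix the $\xi_i$ so that $\|\widetilde H\|\le\ve_d$. Then $f(\widetilde H)\le2r\ve_d^2\le2^{d-12}\ve_d^2$. By Proposition~\ref{PropNear}, the lifted family has nondegenerate certificates $\widetilde Y_i$ in the span of $d+2$ matrices.

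Since $\xi_i\otimes\Id$ is an isometry, $(\xi_i\otimes\Id)^T\widetilde Y_i(\xi_i\otimes\Id)$ is a nondegenerate certificate of $X_i$. It lies in the span of the $n_1\times n_2$ blocks of those $d+2$ matrices. This span has dimension at most $s^2(d+2)\le C\ell^9$.
\end{proof}

\begin{Remark}[Optimality]
Every family with a member of rank $r$ needs $\frac12r(r+1)$ measurements. The term $B$ is also necessary in the worst case. If $U_1=\dots=U_N$ and the $V_i$ have mutually orthogonal ranges, then $B=N$, and the equations $Y_i^TU_1=V_i$ make the certificates linearly independent. Thus \eqref{Det1} has the optimal worst-case order $r^2+B$ when $r$ is bounded or $B\le\sqrt r$, and \eqref{Det2} attains this order up to logarithms in all cases. We do not know whether $m(\X)\le C(r^2+B)$ always holds.
\end{Remark}

\subsection{Uniform stability}
The growth constants obtained so far may deteriorate with $N$. A few more measurements make them absolute. We measure the discrepancy in the observations by
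\[
\delta_\Phi(Z)=\min\{\|Z'\|_*\mid\Phi Z'=\Phi Z\},
\]
which does not depend on the scaling of $\Phi$.

\begin{Theorem}[Uniformly stable recovery]\label{ThmStab}
For every family of $N$ matrices of rank at most $r$ with Bessel bound $B$, there is an operator $\Phi$ with
\[
m\le C\,rB\min\{r,B\}\,(r^2+\log N)
\]
such that, for every $i$ and every $X\in\R^{n_1\times n_2}$, with $\delta=\delta_\Phi(X-X_i)$,
\begin{equation}\label{Stab}
\|X-X_i\|_*\le C\sqrt{\|X\|_*\,\big(\|X\|_*-\|X_i\|_*+\delta\big)}+2\delta.
\end{equation}
\end{Theorem}
\begin{proof}
We construct $C(r^2+\log N)$ measurements for each of the $K$ classes counted in \eqref{K}. Fix a class, and let $U,V$ refer to it. Proposition~\ref{PropNear} provides \eqref{Comm} with points of $\R^{12}$ at mutual distances at most $\frac12$.

By comparison of volumes, the ball of radius $\frac14$ in dimension $\lceil\log_2N\rceil$ contains $N$ points at mutual distances at least $\frac18$. Append such points to the $z_i$ as new coordinates, taking $R_a=0$ for them. Theorem~\ref{ThmCert} with $\gamma=\frac18$ gives a space of dimension at most $14+\lceil\log_2N\rceil$ containing certificates $Y_i$ with $\|Y_i-U_iV_i^T\|\le1-2^{-11}$. Add to this space all matrices
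\[
A(T)=UG_U^{-1}\Diag(T_{[r_j]})_jG_V^{-1}V^T,\qquad T\in\Sym^r,
\]
where $T_{[k]}$ is the leading $k\times k$ submatrix of $T$. They satisfy $\|A(T)\|\le2\|T\|$ and $U_i^TA(T)V_i=T_{[r_i]}$. Let $\Ran\Phi^*$ be the sum of the resulting spaces over all classes.

Fix $i$ and $X$. For $A\in\Ran\Phi^*$ we have $|\la A,X-X_i\ra|\le\delta\|A\|$. If $X=\sum_k\sigma_ku_kv_k^T$ is a singular value decomposition, it follows that
\begin{equation}\label{e}
0\le\sum_k\sigma_k\big(1-\la u_k,Y_iv_k\ra\big)=\|X\|_*-\la Y_i,X\ra\le\eta:=\|X\|_*-\|X_i\|_*+\delta.
\end{equation}
For unit vectors $u,v$, put $x=U_i^Tu$, $y=V_i^Tv$, $u'=u-U_ix$ and $v'=v-V_iy$. Then
\begin{gather*}
2-2\la u,Y_iv\ra\ge|x-y|^2+2^{-11}(|u'|^2+|v'|^2),\\
\|uv^T-U_ixx^TV_i^T\|_*\le|u'|+|v'|+|x-y|.
\end{gather*}
Apply these bounds to each pair $(u_k,v_k)$. By \eqref{e} and the Cauchy--Schwarz inequality, there is $P\in\Sym^{r_i}$ with $\|X-U_iPV_i^T\|_*\le C\sqrt{\|X\|_*\eta}$. Choose $T$ with $\|T\|\le1$ and $\la T_{[r_i]},P-\Sigma_i\ra=\|P-\Sigma_i\|_*$. Then
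\[
\|U_iPV_i^T-X_i\|_*=\la A(T),U_iPV_i^T-X_i\ra\le2\|U_iPV_i^T-X\|_*+2\delta,
\]
and the triangle inequality gives \eqref{Stab}.
\end{proof}

\begin{Remark}[The logarithm is necessary]
Let $X_i=e_ie_i^T$, so that $r=B=1$. Taking $X=X_j$ in \eqref{Stab} gives $\delta_\Phi(X_j-X_i)\ge c$ for $j\neq i$. The $X_i$ thus define $N$ separated points in the unit ball of a normed space of dimension at most $m$, which forces $m\ge c\log N$. For bounded $r$ and $B$, exact recovery therefore takes a bounded number of measurements, while uniform stability takes order $\log N$ in the worst case.
\end{Remark}

\subsection{Relation to the Kadison--Singer problem}
Anderson's paving conjecture \cite{A79}, proved in \cite{MSS15}, is the following statement. For each $\ve>0$ there is $k$ such that the indices of any Hermitian matrix with zero diagonal and norm at most $1$ can be split into $k$ classes whose principal submatrices have norm at most $\ve$. We finish by showing that dimension-free exact recovery implies it. The passage from commutators to pavings follows \cite{JOS13}.

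\begin{Proposition}[Exact recovery implies paving]\label{PropKS}
Suppose that $m(\X)\le m_0$ for all families of rank $r$ with Bessel bound at most $2$, in all dimensions. Let $Z$ be a symmetric matrix with $r\times r$ blocks, zero diagonal blocks and $\|Z\|\le1$. Then for every integer $k\ge1$ the block indices split into at most $k^{m_0}$ classes $S$ with $\|Z_S\|\le2\sqrt2\,m_0/k$. For $r=2$ this implies Anderson's paving conjecture.
\end{Proposition}
\begin{proof}
Let $U=(\Id+Z)^{1/2}$ and $V=\Id$. Their block columns $U_i,V_i$ have orthonormal columns, and the family $X_i=U_iV_i^T$ has Bessel bound at most $2$. So some space of dimension $m\le m_0$ contains matrices $Y_i\in\partial\|X_i\|_*$.

Choose an Auerbach basis $A_1,\dots,A_m$ of this space for the spectral norm. Then $\|A_a\|=1$ and $Y_i=\sum_az_{ia}A_a$ with $z_i\in[-1,1]^m$. Identity \eqref{Nec} holds with $G_U-G_V=Z$ and $\|M_a\|\le\sqrt2$.

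Divide $[-1,1]^m$ into $k^m$ cubes of side $2/k$, and group the indices by the cube containing $z_i$. On each class $S$, the matrix $(D_a)_S$ is within $1/k$ of a multiple of the identity. Each of the $m$ commutators in \eqref{Nec} therefore has norm at most $2\sqrt2/k$ on $S$. The last assertion follows by representing complex entries as real $2\times2$ blocks.
\end{proof}

\end{document}
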